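# Random-walk conditional sequential Monte Carlo over long time horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterated random-walk conditional sequential Monte Carlo (i-RW-CSMC) algorithm of Finke and Thiery samples $T$ latent states of dimension $D$, using $N$ particles and proposal variance $\ell/D$. They proved that its acceptance rates, in the limit $D\to\infty$, are stable in $T$ if $N$ grows linearly in $T$, or for fixed $N$ with backward sampling. The proof covers smooth models with IID coordinates and bounded Fisher information that also factorise over time, and they conjectured that this last assumption can be dropped. We show that without backward sampling it cannot. In their linear-Gaussian example, with one simulated observation sequence shared by all coordinates, linear growth suffices if and only if $\ell<\sqrt5$. The required number of particles has exact order $T\sqrt{\log T}$ at $\ell=\sqrt5$, and $(T/\sqrt{\log T})^{\gamma}$ for $\sqrt5<\ell\le57$, with an explicit $\gamma=\gamma(\ell)>1$. In a time-homogeneous model with an unbounded potential, it is $\exp\{(1+o(1))\ell T^2/4\}$. With backward sampling the conjectured stability holds for every fixed $N$, but the worst-case limiting acceptance rate is $N^{-1+o(1)}$.

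## 1 Introduction

### 1.1 Summary

This work asks how many particles the i-RW-CSMC algorithm of Finke and Thiery (2023), hereafter FT, needs on a long time series. The algorithm places its particles near the current path. FT proved that, as a result, its acceptance rates have positive limits as the state dimension $D$ grows, for any fixed time horizon $T$.

They controlled these limits uniformly in $T$ only for models that factorise over time. In that case $N\ge CT$ suffices without backward sampling, and any $N$ suffices with it. The constants depend only on the Fisher information of the smoothing distribution in each time coordinate. Their Conjecture 4.10 states that factorisation is not needed for these scalings.

We disprove the conjecture without backward sampling and identify the quantity that the Fisher information misses. The gradient of the log-target in the time-$t$ state has two parts, one from the time-$t$ weight and one from the transition to time $t+1$. The Fisher information measures their sum, but resampling sees only the first part. If the parts are large and nearly cancel, resampling favours the particles that the next transition will penalise. The reference path cannot be lost in resampling, so it then takes over.

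We give upper and lower bounds on the acceptance rate in terms of the size $\lambda_t$ of the second part. Table 1 lists the consequences. The *local-level model* is the Gaussian random walk observed in noise that FT use as their example. For this model, put
$$
\kappa:=\frac{\ell}{2\sqrt5},\qquad \gamma:=\frac{\kappa+\sqrt{\kappa^2+4\kappa}}2. \tag{1}
$$
Then $\gamma>1$ exactly when $\ell>\sqrt5$. For instance, $\gamma\approx1.5$ at $\ell=4$ and $\gamma\approx2$ at $\ell=6$.

**Table 1.** Order of $N$ needed without backward sampling, in the limit $D\to\infty$. The local-level rows hold in probability, for simulated data shared by all coordinates.

| Model | Order of $N$ |
|---|---|
| Bounded Fisher information and bounded $\lambda_t$ | $T$ |
| Local-level, $\ell<\sqrt5$ | $T$ |
| Local-level, $\ell=\sqrt5$ | $T\sqrt{\log T}$ |
| Local-level, $\sqrt5<\ell\le57$ | $(T/\sqrt{\log T})^\gamma$ |
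| Gaussian random walk with potential $e^x$ | $\exp\{(1+o(1))\ell T^2/4\}$ |

The same mechanism affects backward sampling. There the conjecture is true, but the best possible constant decreases with $N$. In the last model of Table 1, the limiting acceptance rates are stable with $N=1$ and unstable with $N=T$.

### 1.2 Related work

For the standard iterated CSMC algorithm (Andrieu, Doucet and Holenstein, 2010), linear growth of $N$ suffices under strong mixing (Andrieu, Lee and Vihola, 2018; Lindsten, Douc and Moulines, 2015). Backward sampling removes this growth (Lee, Singh and Vihola, 2020). Lindsten et al. (2015, Theorem 6) also show that a superlinear power of $T$ suffices for typical data under moment assumptions, but not that it is necessary. Coalescence on the time scale $N$ is studied by Brown et al. (2021).

Other local CSMC algorithms are developed by Malory (2021), Corenflos and Finke (2024) and Yang, Chapman and Sherlock (2026). Pozza and Zanella (2024) bound the gain available from multiple proposals. To our knowledge, no counterexample to the conjecture of FT has appeared.

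We use four existing ideas.

1. Corenflos and Särkkä (2023) interpret i-RW-CSMC as a standard CSMC update on an extended space. Lemma 2.1 is an analogue for the limiting law.
2. Our sufficient condition starts from the doubly conditional identity of Andrieu et al. (2018, Lemma 5).
3. Our necessary condition tracks the loss of heterozygosity, as is classical for the Wright–Fisher model.
4. Both conditions truncate weights, in the spirit of Chatterjee and Diaconis (2018).

### 1.3 Contributions and structure

**Section 2** recalls the algorithm and rewrites its limiting law as a particle system with log-normal weights.

**Section 3** treats the algorithm without backward sampling.

- *Propositions 3.1 and 3.3* bound the acceptance rate from below and above.
- *Proposition 3.4*, our main result, establishes the phase transition in the local-level model. *Corollary 3.5* refutes the conjecture.
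- *Proposition 3.6* shows that no polynomial growth of $N$ would repair it.

**Section 4** treats backward sampling.

- *Propositions 4.1 and 4.2* identify the worst-case acceptance rate up to a factor $N^{o(1)}$.
- *Proposition 4.3* gives a model in which letting $N$ grow causes a breakdown, uniformly in $D$.

Proofs are in the appendix.

### 1.4 Notation and conventions

We write $[N]=\{1,\dots,N\}$ and $[N]_0=\{0,\dots,N\}$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $Z$ is a standard normal variable independent of everything else. The norm is Euclidean. The relation $\asymp$ means equality up to constants depending only on $\ell$. Numbered results in other papers refer to their arXiv versions.

## 2 Existing methodology: the i-RW-CSMC algorithm

### 2.1 Feynman–Kac model

Let $\pi_T(x_{1:T})\propto\prod_{t=1}^Tm_t(x_{t-1},x_t)G_t(x_t)$ on $\mathbb R^T$. Here $m_1$ is an initial density, $m_2,m_3,\dots$ are transition densities, and $G_t>0$. Put $\bar w_t=\log m_t+\log G_t$ and $\bar w_{T+1}=0$, and let $\partial_t$ denote differentiation in $x_t$. **Throughout, we make the following two assumptions of FT.**

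- **A1** The $D$-dimensional model consists of $D$ independent copies of this scalar model.
- **C1** Each $\bar w_t$ is twice continuously differentiable. The functions $\partial_t^2\bar w_t$, $\partial_t^2\bar w_{t+1}$ and $\partial_t\partial_{t+1}\bar w_{t+1}$ are bounded and Lipschitz. The functions $\partial_t\bar w_t$ and $\partial_t\bar w_{t+1}$ have finite fourth moments under $\pi_T$.

Given scale factors $\ell_t>0$, define
$$
\iota_t^2:=\tfrac{\ell_t}2\pi_T([\partial_t\log\pi_T]^2),\qquad
\lambda_t^2:=\tfrac{\ell_t}2\pi_T([\partial_t\bar w_{t+1}]^2),\qquad
\chi_t:=\tfrac{\ell_t}2\pi_T(\partial_t\log\pi_T\cdot\partial_t\bar w_{t+1}),
$$
and $\nu_t^2:=\iota_t^2+\lambda_t^2-2\chi_t$. These quantities depend on $T$. We have $\lambda_T=0$ and set $\lambda_0=0$. If the model factorises over time, every $\lambda_t$ is zero.

We use two further assumptions, with a constant $b<\infty$ independent of $t$ and $T$.

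- **D1** $\iota_t^2\le b$.
- **D2** $\iota_t^2-\chi_t\le b$.

D1 is the Fisher-information hypothesis of FT's Proposition 4.8. It is printed there with infima, but the proof needs suprema. Since $\iota_t^2-\chi_t=-\frac{\ell_t}2\pi_T(\partial_t^2\bar w_t)$, D2 holds if the $\ell_t$ and the second derivatives in C1 are uniformly bounded.

In both running examples, $\ell_t=\ell$ and $m_t(x,x')=\phi(x'-x)$ for $t\ge2$.

**Example (local-level model).** Let $G_t(x)=\phi(y_t-x)$. As in Appendix A.3 of FT, let $m_1$ be the $\mathrm N(0,(1+\sqrt5)/2)$ density. We draw $(y_t)_{t\ge1}$ from this scalar state-space model. By A1, all $D$ coordinates share these observations. For any data, $\iota_t^2\le3\ell/2$, and $\chi_t=\ell/2$ for $t<T$. Thus D1 and D2 hold with $b=3\ell/2$. ◁

**Example (tilted random walk).** Let $m_1=\phi$ and $G_t(x)=e^x$. Under $\pi_T$, the increments $X_t-X_{t-1}$, with $X_0=0$, are independent $\mathrm N(T-t+1,1)$. For $t<T$,
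$$
\iota_t^2=\ell,\qquad\chi_t=\ell/2,\qquad\lambda_t^2=\nu_t^2=\tfrac\ell2\{(T-t)^2+1\}.
$$
Thus D1 and D2 hold with $b=\ell$. ◁

### 2.2 Description of the algorithm

Write $\mathbf m_t,\mathbf G_t$ for the $D$-fold products. Given the reference path $\mathbf x_{1:T}$, the algorithm performs the following steps for $t=1,\dots,T$.

1. If $t>1$, set $A_{t-1}^0=0$ and draw parents $A_{t-1}^j\in[N]_0$, $j\in[N]$, independently in proportion to the time-$(t-1)$ weights.
2. Set $\mathbf z_t^0=\mathbf x_t$. Draw a centre $\mathbf c_t\sim\mathrm N(\mathbf x_t,\frac{\ell_t}{2D}\mathrm I)$ and then independent $\mathbf z_t^j\sim\mathrm N(\mathbf c_t,\frac{\ell_t}{2D}\mathrm I)$, $j\in[N]$.
3. Give particle $j\in[N]_0$ the weight $\mathbf m_t(\mathbf z_{t-1}^{A_{t-1}^j},\mathbf z_t^j)\mathbf G_t(\mathbf z_t^j)$.

It then draws $K_T$ in proportion to the final weights. Without backward sampling, it sets $K_t=A_t^{K_{t+1}}$. With backward sampling, it draws $K_t=j$ in proportion to the weight of particle $j$ times $\mathbf m_{t+1}(\mathbf z_t^j,\mathbf z_{t+1}^{K_{t+1}})$. The new path is $(\mathbf z_t^{K_t})_{t\le T}$, and the *acceptance rate at time $t$* is $\mathbb P(K_t\neq0)$.

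### 2.3 Limiting law and the conjecture

Proposition 4.5 of FT states the following. For fixed $T$ and $N$, the law of $(A_{1:T-1},K_{1:T})$ converges in total variation as $D\to\infty$, uniformly over reference paths in sets of target probability tending to one. In the limit, the weights and backward weights are
$$
\exp\bigl(V_t^j+W_{t-1}^{A_{t-1}^j}\bigr)\qquad\text{and}\qquad\exp\bigl(V_t^j+W_t^j+W_{t-1}^{A_{t-1}^j}\bigr),
$$
where $V_t^0=W_t^0=W_0^j=0$. The other variables are jointly Gaussian and independent across $t$. The pair $(V_t^j,W_t^j)$ has mean $\frac{\ell_t}2\pi_T(\partial_t^2\bar w_t,\partial_t^2\bar w_{t+1})$. Its covariance with $(V_t^k,W_t^k)$ is $(1+\mathbb I\{j=k\})\ell_t/2$ times the second-moment matrix of $(\partial_t\bar w_t,\partial_t\bar w_{t+1})$ under $\pi_T$.

We use an equivalent description. Let $\mu_t$ and $\mu_t^*$ be laws of a *mark* $(U,H)$ under which $(\log U,\log H)$ is Gaussian with variances $\iota_t^2,\lambda_t^2$ and covariance $\chi_t$. The mean is $(-\iota_t^2/2,\lambda_t^2/2-\chi_t)$ under $\mu_t$ and $(\iota_t^2/2,\lambda_t^2/2)$ under $\mu_t^*$. Then $d\mu_t^*/d\mu_t=U$, and
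$$
\begin{gathered}
\mu_t(U)=\mu_t(U/H)=\mu_t^*(1/U)=\mu_t^*(1/H)=1,\\
\mu_t^*(U)=\mu_t(1/U)=e^{\iota_t^2},\qquad\mu_t^*(H)=e^{\lambda_t^2},\qquad\mu_t^*(U/H)=e^{\iota_t^2-\chi_t}.
\end{gathered}\tag{2}
$$
Under $\mu_t$, we have $\log(U/H)\sim\mathrm N(-\nu_t^2/2,\nu_t^2)$.

**Lemma 2.1 (log-normal representation).** *Draw independent marks $(U_t^0,H_t^0)\sim\mu_t^*$ and $(U_t^j,H_t^j)\sim\mu_t$ for $j\in[N]$. Put $C_1^j=1$ and $C_t^j=H_{t-1}^{A_{t-1}^j}$. The limiting law is obtained by using the resampling and backward-sampling probabilities*
$$
r_t^j\propto C_t^jU_t^j/H_t^j\qquad\text{and}\qquad\omega_t^j\propto C_t^jU_t^j,\qquad j\in[N]_0.
$$
*In particular, $r_T=\omega_T$.* ◁

Let $\alpha_T(t)$ and $\beta_T(t)$ be the limiting acceptance rates without and with backward sampling. Appendix A shows that
$$
\alpha_T(1)\le\alpha_T(t)\le\beta_T(t).\tag{3}
$$
We omit the forced-move extension. It multiplies the probability of each non-zero value of $K_T$ by a factor in $[1,2]$. It therefore changes $\alpha_T(t)$ by such a factor and leaves $\beta_T(t)$ unchanged for $t<T$.

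We read the conjecture as saying that FT's Proposition 4.8 survives the removal of factorisation over time, possibly with other constants. That is, under A1, C1 and D1:

- **(i)** if $N\ge CT$ for some $C>0$, then $\inf_T\min_t\alpha_T(t)>0$;
- **(ii)** for fixed $N$, $\inf_T\min_t\beta_T(t)>0$.

## 3 Stability without backward sampling

### 3.1 Bounds on the acceptance rate

Both bounds involve the function
$$
p_N(\lambda):=\mathbb E\Bigl[\frac{e^{\lambda Z+\lambda^2/2}}{e^{\lambda Z+\lambda^2/2}+N}\Bigr].
$$
This is the expected share of a reference particle of weight $H$ competing with $N$ particles of weight one. Jensen's inequality and (2) give $1/(N+1)\le p_N(\lambda)\le e^{\lambda^2}/N$.

**Proposition 3.1 (sufficient number of particles).** *Assume D1 and D2. Then*
$$
\alpha_T(1)\ge\exp\Bigl(-\frac{52e^b}N\sum_{t=1}^Te^{\lambda_t^2}\Bigr).
$$
*If $p_N(\lambda_t)\le1/4$ for all $t\in[T]$, then also $\alpha_T(1)\ge\exp\bigl(-52e^b\sum_{t=1}^Tp_N(\lambda_t)\bigr)$.* ◁

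Since $|\chi_t|\le\iota_t\lambda_t$, D1 and a bound on $\lambda_t$ imply D2 with a larger constant. This gives a corrected form of the conjecture.

**Corollary 3.2.** *Statement (i) holds under D1 and $\sup_T\max_t\lambda_t<\infty$.* ◁

**Proposition 3.3 (necessary number of particles).** *Assume D1 and $T\ge2$.*

1. *We have $\alpha_T(1)\le2\sqrt{(N+1)/(T-1)}$.*
2. *Let $0<\varepsilon<1/3$, and let $\mathcal T\subseteq[T-1]$ be a non-empty set of times at which*
$$
\lambda_{t-1}^2+\nu_t^2\le2(1-3\varepsilon)\log N.\tag{4}
$$
*For $t\in\mathcal T$, choose $\tilde\lambda_t\ge0$ with $\tilde\lambda_t^2\le\lambda_t^2-\chi_t^2/\iota_t^2$. Then*
$$
\alpha_T(1)\le48N^{-\varepsilon^2/4}+10e^{b/2}\Bigl(\sum_{t\in\mathcal T}p_N(\tilde\lambda_t)\Bigr)^{-1/3}.\qquad◁
$$

Part 1 is the familiar path degeneracy, and we use it only to dispose of small $N$. Part 2 yields the superlinear lower bounds. It imposes no condition like (4) outside $\mathcal T$.

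### 3.2 Phase transition in the local-level model

With $\gamma$ as in (1), define
$$
N_\star(T):=\begin{cases}T,&\ell<\sqrt5,\\ T\sqrt{\log T},&\ell=\sqrt5,\\ (T/\sqrt{\log T})^\gamma,&\ell>\sqrt5.\end{cases}
$$

**Proposition 3.4 (phase transition).** *In the local-level model, let $N=N(T)$ be deterministic. The following limits hold as $T\to\infty$, in probability with respect to the data.*

1. *For every $\ell>0$: if $N/N_\star\to\infty$, then $\alpha_T(1)\to1$.*
2. *For $\ell\le57$: if $N/N_\star\to0$, then $\alpha_T(1)\to0$.*
3. *For $\ell>57$: if $N\le T^7$ for all large $T$, then $\alpha_T(1)\to0$.* ◁

**Corollary 3.5 (failure of the conjecture).** *In the local-level model, let $N=\lceil CT\rceil$ with $C>0$. Then $\inf_T\min_t\alpha_T(t)$ is almost surely positive if $\ell<\sqrt5$, and almost surely zero if $\ell\ge\sqrt5$. In particular, (i) is false.* ◁

The threshold $\sqrt5\approx2.24$ is an ordinary step size. The single-proposal rule of Roberts, Gelman and Gilks (1997), applied to one interior time point, gives $\ell=2.38^2/3\approx1.9$.

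### 3.3 Failure of every polynomial scaling

**Proposition 3.6 (threshold for the tilted random walk).** *In the tilted random walk, $\alpha_T(1)\to0$ if $\limsup_TT^{-2}\log N<\ell/4$, and $\alpha_T(1)\to1$ if $\liminf_TT^{-2}\log N>\ell/4$.* ◁

FT support their conjecture by comparison with their RW-EHMM algorithm, which uses the same particles but does not resample. By their Corollary 3.5, its limiting acceptance rates are stable with $N=1$ in both of our examples. The failures above are therefore caused by resampling.

## 4 Stability with backward sampling

### 4.1 Fixed number of particles

**Proposition 4.1 (time-horizon stability).** *Assume D1. For all $N$, $T$ and $t\in[T]$,*
$$
\beta_T(t)\ge\frac{\Phi\bigl(\Phi^{-1}(\frac1{N+1})-\sqrt b\bigr)}{2(1+e^{2b})}.
$$
*In particular, (ii) is true.* ◁

For fixed $b$, this bound is $N^{-1}\exp\{-O(\sqrt{\log N})\}$. By contrast, FT's bound for factorising models is $(1+e^{2b}/N)^{-1}$, which tends to one. The next result shows that the decay cannot be avoided.

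**Proposition 4.2 (near-optimality).** *In the local-level model, for every $\ell>0$ and every fixed $N$, almost surely*
$$
\limsup_{T\to\infty}\min_t\beta_T(t)\le\frac1{N+1}.\qquad◁
$$

Thus, for each $b>0$, the infimum of $\beta_T(t)$ over all models satisfying D1 is $N^{-1+o(1)}$. With $\ell=1$ and $N=31$, the factorised bound would be about $0.61$, whereas the worst time has an acceptance rate of asymptotically at most $1/32$.

### 4.2 Growing number of particles

**Proposition 4.3 (breakdown from adding particles).** *In the tilted random walk, let $N=N(T)\to\infty$.*

1. *If $\limsup_TT^{-2}\log N<\ell/4$, then $\beta_T(2)\to0$.*
2. *If $\log N=o(T^2)$, then the stationary acceptance rate at time $2$ of the $D$-dimensional algorithm with backward sampling tends to zero, uniformly over $D\ge1$.* ◁

## 5 Conclusion

**Comparison with the factorised case.** Bounded Fisher information does not guarantee linear scaling of the i-RW-CSMC algorithm without backward sampling. Bounding the $\lambda_t$ as well does. With backward sampling, any fixed $N$ is stable, but the worst-case guarantee deteriorates as $N$ increases.

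**Limitations.** Except for Proposition 4.3(2), our results concern the limit $D\to\infty$, as does the conjecture. The local-level results use the shared observations imposed by A1 and say nothing about independent data in each coordinate. For $\ell>57$, the exponent lies between $7$ and $\gamma$, but we have not determined it. Our lower bounds on acceptance rates are not mixing-time bounds.

**Extensions.** The proofs suggest making the time-$t$ resampling weights anticipate the next transition, for example by evaluating it at the centre $\mathbf c_{t+1}$. We have not analysed this modification.

## Appendix A: Details for Section 2

### A.1 Proof of Lemma 2.1

For $f=\partial_t\bar w_t$ or $f=\partial_t\bar w_{t+1}$, C1 makes $f\pi_T$ and $\partial_t(f\pi_T)$ integrable. Integration by parts gives $\pi_T(f\,\partial_t\log\pi_T)=-\pi_T(\partial_tf)$.

Hence $(V_t^j+W_t^j,W_t^j)$ has mean $(-\iota_t^2,-\chi_t)$. Its covariance with the pair of index $k$ is
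$$
(1+\mathbb I\{j=k\})\begin{pmatrix}\iota_t^2&\chi_t\\\chi_t&\lambda_t^2\end{pmatrix}.
$$
The Gaussian pairs $(\log(U_t^j/U_t^0),\log(H_t^j/H_t^0))$ have the same means and covariances. After substituting them into the limiting weights, the factors with superscript $0$ cancel on normalisation. □

### A.2 Hiding the reference path

It is convenient to give the reference particle an independent uniform label $J_t\in[N]_0$ at each time. Particle $J_t$ has a mark from $\mu_t^*$ and parent $J_{t-1}$. The other particles are called *free*. By symmetry, the acceptance rate is $\mathbb P(K_t\neq J_t)$.

Let $\mathcal G_t^-$ be generated by all marks up to time $t-1$ and by $A_{1:t-1}$. Let $\mathcal G_t$ also contain the time-$t$ marks. The labels $J_s$ are not included in either. Let $\mathbb Q$ be the law under which all $N+1$ particles are free. Define
$$
c_t^j:=\frac{C_t^j}{\sum_kC_t^k},\qquad\bar H_t:=\sum_jr_t^jH_t^j,\qquad\Lambda_t:=\prod_{s\le t}\frac1{N+1}\sum_j\frac{C_s^jU_s^j}{H_s^j},
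$$
and $S_t:=\Lambda_t\bar H_t=\Lambda_{t-1}\sum_jC_t^jU_t^j/(N+1)$, with $\Lambda_0=S_0=1$. Note that $r_t^j=\omega_t^j\bar H_t/H_t^j$.

The next lemma is the extended-target identity of Andrieu et al. (2010) for this system.

**Lemma A.1.** *Relative to $\mathbb Q$, the measure $\mathbb P(\,\cdot\,;J_t=j)$ has density $\Lambda_{t-1}C_t^j/(N+1)$ on $\mathcal G_t^-$, and density $\Lambda_{t-1}C_t^jU_t^j/(N+1)=S_t\omega_t^j$ on $\mathcal G_t$.* ◁

*Proof.* The first claim is clear for $t=1$. Drawing mark $j$ from $\mu_t^*$ multiplies the density by $U_t^j$.

Next, choosing $J_{t+1}=k$ and forcing its parent to be $j$ multiplies the density by $1/\{(N+1)r_t^j\}$. The result is $\Lambda_tH_t^j/(N+1)=\Lambda_tC_{t+1}^k/(N+1)$. □

Summing over $j$ and using $\mu_t(U/H)=1$ gives $\mathbb E_{\mathbb Q}\Lambda_t=1$. Consequently,
$$
\mathbb P(J_t=j\mid\mathcal G_t^-)=c_t^j,\qquad\mathbb P(J_t=j\mid\mathcal G_t)=\omega_t^j,\qquad\mathbb E\Bigl[\frac{N+1}{\sum_jC_t^j}\Bigr]=1.\tag{5}
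$$
Without backward sampling, $J_{1:T}$ and $K_{1:T}$ are therefore conditionally IID given $\mathcal G_T$. With backward sampling, $K_t$ is drawn from $\omega_t$. Thus
$$
\alpha_T(t)=1-\mathbb E\|\mathbb P(J_t=\cdot\mid\mathcal G_T)\|^2,\qquad\beta_T(t)=1-\mathbb E\|\mathbb P(J_t=\cdot\mid\mathcal G_t)\|^2.\tag{6}
$$
Jensen's inequality gives the second inequality in (3). The first holds because $K_t=J_t$ implies $K_1=J_1$ when ancestors are traced.

## Appendix B: Details for Section 3

Write $n:=\log N$, and let $B_t^j$ be the time-$1$ ancestor of particle $j$ at time $t$.

### B.1 Proof of Proposition 3.1

**Two reference paths.** Let $\mathbb P^{(2)}$ be the system with two reference particles and $N-1$ free ones. At each time, the reference labels $(J_t,J_t')$ form a uniform pair of distinct labels. Their marks $(U_t,H_t)$ and $(U_t',H_t')$ are independent with law $\mu_t^*$. Their parents are $J_{t-1}$ and $J_{t-1}'$.

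The induction in Lemma A.1, with $(N+1)N$ choices of labels per step, shows that $\mathbb P^{(2)}(\,\cdot\,;J_t=j,J_t'=k)$ has density
$$
(1+1/N)^tS_t^2\,\omega_t^j\omega_t^k\,\mathbb I\{B_t^j\ne B_t^k\}
$$
on $\mathcal G_t$. This recovers the identity of Andrieu et al. (2018):
$$
\alpha_T(1)=\mathbb E_{\mathbb Q}\Bigl[S_T\sum_{j,k}\omega_T^j\omega_T^k\mathbb I\{B_T^j\ne B_T^k\}\Bigr]=(1+1/N)^{-T}\,\mathbb E^{(2)}[1/S_T].\tag{7}
$$

**Truncation.** For the first claim, take $h=\infty$ and $p_t=e^{\lambda_t^2}/N$. For the second, take $h=N$ and $p_t=p_N(\lambda_t)$. In both cases,
$$
p_t\ge\frac1{N+1},\qquad\mu_t^*(H>h)\le\min\{2p_t,\tfrac12\},\qquad\frac{\mu_t^*(H\mid H\le h)}{N+1}\le4p_t.
$$
By (2), D1 and D2, the conditional means of $U$ and $U/H$ given $H\le h$ are at most $c:=2e^b$.

Put $P=\sum_tp_t$, and let $E$ be the event that $H_t,H_t'\le h$ for all $t$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, we have $\mathbb P^{(2)}(E)\ge e^{-8P}$. Conditioning on $E$ keeps all marks independent.

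**A two-dimensional recursion.** With $H_0=H_0'=1$, define
$$
x_t:=\mathbb E^{(2)}[S_t\mid E],\qquad y_t:=\frac{\mathbb E^{(2)}[\Lambda_t(H_t+H_t')\mid E]}{N+1}.
$$
For a free particle $j$, the conditional mean of $\Lambda_{t-1}C_t^j$ given the past is $S_{t-1}$. The two reference particles have $C$-values $H_{t-1}$ and $H_{t-1}'$. Moreover, $(U_t/H_t)(H_t+H_t')=U_t+(U_t/H_t)H_t'$. Separating free and reference terms gives
$$
x_t\le x_{t-1}+cy_{t-1},\qquad y_t\le8p_tx_{t-1}+5cp_ty_{t-1}.
$$
It follows that $x_t+2cy_t\le(1+16cp_t)(x_{t-1}+2cy_{t-1})$. Since $x_0+2cy_0=1+4c/(N+1)\le e^{4cP}$, we obtain $x_T\le e^{20cP}$.

Finally, $T/N\le2P$. By (7) and Jensen's inequality,
$$
\alpha_T(1)\ge e^{-2P}\,\mathbb P^{(2)}(E)/x_T\ge\exp\{-(10+40e^b)P\}\ge\exp(-52e^bP).\qquad□
$$

### B.2 Proof of Proposition 3.3

Let $\rho_t=\mathbb P(J_1=\cdot\mid\mathcal G_t)$ and $\rho_t^-=\mathbb P(J_1=\cdot\mid\mathcal G_t^-)$. By (5), $\rho_t(i)=\sum_j\omega_t^j\mathbb I\{B_t^j=i\}$.

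Put $d_t=\|\delta_{J_1}-\rho_t\|^2\le2$, where $\delta_i$ is the $i$th unit vector. The martingale property and (6) give
$$
\mathbb Ed_t=1-\mathbb E\|\rho_t\|^2\ge\alpha_T(1).\tag{8}
$$
The first lemma measures how much each resampling step reveals about $J_1$.

**Lemma B.1.** *With $\psi_t^j:=H_t^j/(H_t^j+N\bar H_t)$, we have $\sum_{t<T}\mathbb E[d_t\psi_t^{J_t}]\le1$.* ◁

*Proof.* Condition on $\mathcal G_t$ and fix $i$. Put
$$
f_j=\mathbb I\{B_t^j=i\}-\rho_t(i),\qquad g(j)=f_j\psi_t^j,\qquad M_i=\sum_j\omega_t^jf_j^2\psi_t^j.
$$
The statistic $Y=\sum_{k=0}^Ng(A_t^k)$ is $\mathcal G_{t+1}^-$-measurable. The parents consist of $J_t\sim\omega_t$ and $N$ independent draws from $r_t$. Hence $\operatorname{cov}(\mathbb I\{J_1=i\},Y)=M_i$, and
$$
\operatorname{var}Y\le\sum_j(\omega_t^j+Nr_t^j)g(j)^2=\sum_j\omega_t^j\Bigl(1+\frac{N\bar H_t}{H_t^j}\Bigr)f_j^2(\psi_t^j)^2=M_i.
$$
By Cauchy–Schwarz, $\operatorname{var}(\rho_{t+1}^-(i))\ge M_i$. Summing over $i$ and removing the conditioning gives
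$$
\mathbb E\|\rho_{t+1}^--\rho_t\|^2\ge\mathbb E[d_t\psi_t^{J_t}].
$$
The left sides are mean squares of disjoint increments of a martingale whose norm is at most one. They therefore sum to at most one. □

The second lemma will show that $\bar H_t$ is rarely large, whatever happened before time $t-1$.

**Lemma B.2.** *If (4) holds, then*
$$
\mathbb P\Bigl(\sum_{j\ne J_t}c_t^jU_t^j/H_t^j<\tfrac18\Bigr)\le24N^{-\varepsilon^2/4}.\qquad◁
$$

*Proof.* We may assume $N^{-\varepsilon}\le1/4$, since otherwise the bound exceeds one. Put $x=N^{-\varepsilon}e^{-\nu_t^2/2}\le1/4$.

By (5), $(N+1)/\sum_jC_t^j\le N^\varepsilon$ except with probability $N^{-\varepsilon}$. On this event, $c_t^{J_t}>x$ forces
$$
\log C_t^{J_t}>(1-2\varepsilon)n-\nu_t^2/2\ge\lambda_{t-1}^2/2+\varepsilon n.
$$
Now $\log C_t^{J_t}\sim\mathrm N(\lambda_{t-1}^2/2,\lambda_{t-1}^2)$ and $\lambda_{t-1}^2\le2n$. The Gaussian tail bound and (5) give
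$$
\mathbb E\sum_jc_t^j\mathbb I\{c_t^j>x\}=\mathbb P(c_t^{J_t}>x)\le2N^{-\varepsilon^2/4}.
$$
Except with probability $8N^{-\varepsilon^2/4}$, the sum on the left is at most $1/4$. The set $I=\{j\ne J_t:c_t^j\le x\}$ then has $c_t$-mass at least $1/2$.

Condition on $\mathcal G_t^-$ and $J_t$ on this event. Put $g_j=U_t^j/H_t^j$ and
$$
Y=\sum_{j\in I}c_t^jg_j\mathbb I\{g_j\le e^{\nu_t^2/2}\}.
$$
Each truncated $g_j$ has mean at least $1/2$, so $\mathbb EY\ge1/4$. The summands are independent and lie in $[0,N^{-\varepsilon}]$, so $\operatorname{var}Y\le N^{-\varepsilon}\mathbb EY$. Chebyshev's inequality gives $\mathbb P(Y<1/8)\le16N^{-\varepsilon}$. □

**Proof of Part 1.** We have $d_t\ge(1-\|\rho_t\|)^2\ge(1-\|\rho_t\|^2)^2/4$. Also $\sum_j\omega_t^j\bar H_t/H_t^j=1$, so Jensen's inequality gives $\mathbb E[\psi_t^{J_t}\mid\mathcal G_t]\ge1/(N+1)$. By (8) and Lemma B.1,
$$
\frac{(T-1)\,\alpha_T(1)^2}{4(N+1)}\le1.\qquad□
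$$

**Proof of Part 2.** Fix $t\in\mathcal T$. The restriction on $\tilde\lambda_t$ allows the Gaussian decomposition $H_t^{J_t}=\tilde H\hat H$, where $\log\tilde H\sim\mathrm N(\tilde\lambda_t^2/2,\tilde\lambda_t^2)$ and $\mathbb E[1/\hat H]=1$. Here $\tilde H$ is independent of $(\hat H,U_t^{J_t})$, the free time-$t$ marks, the labels and $\mathcal G_t^-$.

For $M\ge1$, let $F$ be the event that
$$
\sum_{j\ne J_t}c_t^jU_t^j/H_t^j\ge\tfrac18\qquad\text{and}\qquad\sum_jc_t^jU_t^j\le M\hat H.
$$
Since $\mathbb E\sum_jc_t^jU_t^j\le e^b$, Cauchy–Schwarz gives $\mathbb E[(\sum_jc_t^jU_t^j/\hat H)^{1/2}]\le e^{b/2}$. By Markov's inequality and Lemma B.2,
$$
\mathbb P(F^c)\le\theta:=24N^{-\varepsilon^2/4}+e^{b/2}M^{-1/2}.
$$
On $F$,
$$
\bar H_t=\frac{\sum_jc_t^jU_t^j}{\sum_jc_t^jU_t^j/H_t^j}\le8M\hat H,\qquad\text{so}\qquad\psi_t^{J_t}\ge\frac1{8M}\,\frac{\tilde H}{\tilde H+N}.
$$
The weights $\omega_t$ do not involve the $H_t^j$. Hence $(d_t,\mathbb I_F)$ is independent of $\tilde H$. Using (8) and $d_t\le2$,
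$$
\mathbb E[d_t\psi_t^{J_t}]\ge\frac{p_N(\tilde\lambda_t)}{8M}\{\alpha_T(1)-2\theta\}.
$$
With $P=\sum_{t\in\mathcal T}p_N(\tilde\lambda_t)$, Lemma B.1 gives $\alpha_T(1)\le2\theta+8M/P$. Take $M=P^{2/3}$ if $P\ge1$. If $P<1$, the claim is trivial. □

### B.3 Proofs of Proposition 3.4 and Corollary 3.5

**Step 1: the smoothed increments.** Put $u=(3-\sqrt5)/2$, so that $u/(1-u^2)=1/\sqrt5$. The Kalman filter starts in its steady state, with gain $1-u$ and IID innovations $\eta_t\sim\mathrm N(0,1/u)$.

The increment $X_{t+1}-X_t$ enters the prediction error at time $t+1$, and its contribution is multiplied by $u$ at each later step. Its covariance with $\eta_{t+1+k}$ is therefore $u^k$ for $k\ge0$, and it is independent of earlier innovations. Thus
$$
a_t:=\sqrt{\ell/2}\;\mathbb E[X_{t+1}-X_t\mid y_{1:T}]=\sqrt{\ell/2}\sum_{k=0}^{T-t-1}u^{k+1}\eta_{t+1+k}.\tag{9}
$$
It follows that $a_t\sim\mathrm N(0,\kappa_t)$ with $\kappa_t=\kappa(1-u^{2(T-t)})$. Moreover, $a_{t-1}=ua_t+\zeta_t$, where $\zeta_t\sim\mathrm N(0,\ell u/2)$ is independent of $a_{t:T}$.

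For $t<T$ we have $\partial_t\bar w_{t+1}=x_{t+1}-x_t$. Hence $\lambda_t^2-a_t^2$ is $\ell/2$ times the posterior variance of this increment, which is deterministic and at most one. Since $\partial_t\log\pi_T$ has mean zero, Cauchy–Schwarz gives
$$
\chi_t^2/\iota_t^2\le\lambda_t^2-a_t^2\le\ell/2,\qquad\nu_t^2\le a_t^2+\ell.\tag{10}
$$
We may therefore take $\tilde\lambda_t=|a_t|$ in Proposition 3.3.

**Step 2: a quadratic form.** For $t<T$, let $Q_t=a_tZ+a_t^2/2$. Let $\gamma_t\le\gamma$ be given by (1) with $\kappa_t$ in place of $\kappa$. In the independent standard normals $(a_t/\sqrt{\kappa_t},Z)$, the form $2Q_t$ has matrix
$$
\begin{pmatrix}\kappa_t&\sqrt{\kappa_t}\\\sqrt{\kappa_t}&0\end{pmatrix},
$$
with eigenvalues $\gamma_t$ and $-\gamma_t/(1+\gamma_t)$. Diagonalising gives independent standard normals $\xi,\xi'$, independent of $\zeta_t$, such that
$$
2Q_t=\gamma_t\xi^2-\frac{\gamma_t}{1+\gamma_t}\xi'^2,\qquad a_t=\frac{\gamma_t\xi+\sqrt{\kappa_t}\,\xi'}{\sqrt{\gamma_t+2}}.\tag{11}
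$$
Put $x_0=\sqrt{2n/\gamma}$ and $I_N(x)=N^{-1}\int_0^xe^{(\gamma-1)s^2/2}\,ds$. As $N\to\infty$,
$$
I_N(x_0)\asymp\begin{cases}N^{-1},&\gamma<1,\\N^{-1}\sqrt n,&\gamma=1,\\N^{-1/\gamma}/\sqrt n,&\gamma>1.\end{cases}\tag{12}
$$
Consequently, $TI_N(x_0)\to0$ if $N/N_\star\to\infty$. Likewise, $TI_N(x_0)\to\infty$ if $N/N_\star\to0$ and $N\ge\sqrt T$.

**Step 3: proof of Part 1.** By (10), the log-normal variable defining $p_N(\lambda_t)$ is $e^{Q_t}$ times an independent factor of mean at most $e^{\ell/2}$. Concavity of $h\mapsto h/(h+N)$ gives $p_N(\lambda_t)\le e^{\ell/2}p_N(|a_t|)$. By (11) and (12),
$$
\mathbb E\,p_N(|a_t|)\le\mathbb E\min\{1,e^{\gamma\xi^2/2}/N\}\le I_N(x_0)+N^{-1/\gamma}/x_0=O(I_N(x_0)).
$$
The term $p_N(\lambda_T)=1/(N+1)$ is also $O(I_N(x_0))$. Thus $\sum_tp_N(\lambda_t)\to0$ in mean, and Proposition 3.1 applies.

**Step 4: a lower bound on the mean.** For Parts 2 and 3, Proposition 3.3(1) handles the case $\ell<\sqrt5$ and all $T$ with $N<\sqrt T$. Assume from now on that $\gamma\ge1$ and $N\ge\sqrt T$, so that $n\asymp\log T$.

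Let $x\le x_0$ be a fixed multiple of $\sqrt n$ such that, for some $\varepsilon>0$,
$$
(1+u^2)\frac{\gamma^2x^2}{\gamma+2}\le(2-7\varepsilon)n.\tag{13}
$$
For $2\le t\le T/2$, put $q_t=p_N(|a_t|)\,\mathbb I\{(4)\text{ holds at }t\}$. Consider the event
$$
0\le\xi\le x,\qquad|\xi'|\le1,\qquad|\zeta_t|\le1.
$$
On this event, (10) and (11) give
$$
\lambda_{t-1}^2+\nu_t^2\le(1+u^2)\frac{\gamma^2x^2}{\gamma+2}+O(\sqrt n).
$$
By (13), condition (4) then holds for large $T$. On the same event, $e^{(\gamma_t\xi^2-1)/2}\le e^{Q_t}\le N$, so that $e^{Q_t}/(e^{Q_t}+N)\ge e^{Q_t}/(2N)$.

Finally, $(\gamma-\gamma_t)x^2=O(u^T\log T)\to0$ uniformly for $t\le T/2$. Integrating over the event gives, with $c=c(\ell)>0$,
$$
\mathbb Eq_t\ge c\,I_N(x).\tag{14}
$$

**Step 5: concentration.** Each $q_t$ lies in $[0,1]$ and is a function of $(a_{t-1},a_t)$. The sequence $(a_t)$ is a Gaussian Markov chain with $0\le\operatorname{corr}(a_s,a_t)\le u^{|t-s|}$.

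Gebelein's inequality (1941) states that functions of two jointly Gaussian variables with correlation $\varrho$ have correlation at most $|\varrho|$ in absolute value. For $s<t$, apply it to $\mathbb E[q_s\mid a_s]$ and $\mathbb E[q_t\mid a_{t-1}]$. By the Markov property,
$$
|\operatorname{cov}(q_s,q_t)|\le u^{t-s-1}\sqrt{\operatorname{var}q_s\operatorname{var}q_t}.
$$
Since $\operatorname{var}q_t\le\mathbb Eq_t$, we get $\operatorname{var}\sum_tq_t=O(\mathbb E\sum_tq_t)$.

If $TI_N(x)\to\infty$, then (14) and Chebyshev's inequality show that $\sum_tq_t\to\infty$ in probability. Proposition 3.3(2), applied for the given data, then yields $\alpha_T(1)\to0$.

**Step 6: choice of $x$.** At $\ell=57$ we have $\gamma=13.677\ldots$, and $\gamma$ increases with $\ell$.

For $\ell\le57$, take $x=x_0$. Condition (13) holds for some $\varepsilon>0$ because $\gamma<2/u^2=13.708\ldots$. Step 2 then proves Part 2.

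For $\ell>57$, take $x^2=1.74\,n(\gamma+2)/\gamma^2$. Then $x\le x_0$ because $\gamma>13.4$, and (13) holds because $1.74(1+u^2)<2$. Also $(\gamma-1)x^2/2\ge0.87n$. Integrating over $[x-1/x,x]$ gives $I_N(x)\ge c'N^{-0.13}/\sqrt n$ with $c'=c'(\ell)>0$. Hence $TI_N(x)\to\infty$ when $N\le T^7$, which proves Part 3. □

**Proof of Corollary 3.5.** If $\ell\ge\sqrt5$, then $\alpha_T(1)\to0$ in probability, and hence almost surely along a subsequence.

If $\ell<\sqrt5$, then $\kappa<1/2$. Let $a_t^*$ be the supremum over $T$ of the absolute value of (9). Lévy's maximal inequality for sums of independent symmetric variables gives
$$
\mathbb Ee^{(a_t^*)^2}\le2(1-2\kappa)^{-1/2}.
$$
The sequence $(a_t^*)$ is stationary and ergodic. By (10) and the ergodic theorem, $\sup_TT^{-1}\sum_{t\le T}e^{\lambda_t^2}<\infty$ almost surely. Now apply (3) and the first bound in Proposition 3.1. □

### B.4 Proof of Proposition 3.6

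Write $\lambda=\lambda_1=\max_t\lambda_t$, so that $\lambda^2/2\sim\ell T^2/4$.

**Above the threshold.** For some $\theta\in(0,1]$ and all large $T$, we have $n\ge(1+2\theta)\lambda^2/2$. Since $h/(h+N)\le(h/N)^\theta$,
$$
p_N(\lambda_t)\le\exp\{\theta(1+\theta)\lambda^2/2-\theta n\}\le e^{-\theta^2\lambda^2/2}.
$$
Thus $\sum_tp_N(\lambda_t)\to0$, and Proposition 3.1 applies.

**Below the threshold.** By Proposition 3.3(1), we may assume $N\to\infty$. By (3), it suffices to show that $\beta_T(2)\to0$.

Give the reference particle label $0$. Conditioning on the time-$1$ marks and using (2),
$$
\beta_T(2)\le\mathbb E\min\Bigl\{1,\frac{\sum_{j\ge1}C_2^jU_2^j}{H_1^0U_2^0}\Bigr\}\le\mathbb E\min\{1,N\bar H_1/H_1^0\}.
$$
We have $\bar H_1\le\sum_jU_1^j\big/\max_{j\ge1}(U_1^j/H_1^j)$, where $\sum_jU_1^j=O_{\mathbb P}(N)$. Since $\nu_1=\lambda$, the asymptotics of a Gaussian maximum give
$$
\log\max_{j\ge1}(U_1^j/H_1^j)=-\lambda^2/2+\lambda\sqrt{2n}\,(1+o_{\mathbb P}(1)).
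$$
Also $\log H_1^0=\lambda^2/2+O_{\mathbb P}(\lambda)$. Therefore
$$
\log(N\bar H_1/H_1^0)\le2n-\lambda\sqrt{2n}\,(1+o_{\mathbb P}(1)).
$$
This tends to $-\infty$ in probability because $\limsup\sqrt{2n}/\lambda<1$. □

## Appendix C: Details for Section 4

### C.1 Proof of Proposition 4.1

Suppose a free particle $j$ has the same $C$-value as the reference. By Jensen's inequality and (2), the conditional acceptance probability is then at least
$$
\mathbb E\Bigl[\frac1{1+U_t^{J_t}/U_t^j}\Bigr]\ge\frac1{1+e^{2b}}.
$$
This proves the case $t=1$.

For $t>1$, put $s=t-1$ and let $j^*$ maximise $r_s^j$. If $J_s=j^*$, some free particle chooses the reference as its parent with probability at least $1-(N/(N+1))^N\ge1/2$. It remains to show that
$$
\mathbb P(J_s=j^*\mid\mathcal G_s^-)\ge f\bigl(\tfrac1{N+1}\bigr),\qquad f(p):=\Phi(\Phi^{-1}(p)-\iota_s).
$$
If $\nu_s=0$, then $r_s=c_s$ and the probability is $\max_jc_s^j\ge1/(N+1)$, which suffices.

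Otherwise ties have probability zero. Put $v_j=\mathbb Q(j^*=j\mid\mathcal G_s^-)$. Swapping two marks shows that $c_s^j\ge c_s^k$ implies $v_j\ge v_k$. Chebyshev's sum inequality then gives $\sum_jc_s^jv_j\ge1/(N+1)$.

Among events of $\mathbb Q$-probability $v$, the integral of $U_s^j$ is smallest on a lower level set of $U_s^j$, where it equals $f(v)$. The function $f$ is increasing and convex, since $f'(v)=\exp\{\iota_s\Phi^{-1}(v)-\iota_s^2/2\}$. By Lemma A.1,
$$
\mathbb P(J_s=j^*\mid\mathcal G_s^-)=\sum_jc_s^j\,\mathbb E_{\mathbb Q}[U_s^j\mathbb I\{j^*=j\}\mid\mathcal G_s^-]\ge\sum_jc_s^jf(v_j)\ge f\bigl(\tfrac1{N+1}\bigr).\qquad□
$$

### C.2 Proof of Proposition 4.2

Fix $N$ and give the reference particle label $0$. Consider any sequence of data sets, horizons and times $t<T$ along which $\lambda_{t-1}$ is bounded and $\lambda_t\to\infty$. We claim that $\limsup\beta_T(t+1)\le1/(N+1)$.

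We can write
$$
\log H_t^j=\lambda_tZ_j+\lambda_t^2/2-\chi_t\mathbb I\{j\ne0\},
$$
with $Z_0,\dots,Z_N$ IID standard normal. The variables $\log U_t^j$ and $\log U_{t+1}^j$ are tight. So are the $\log C_t^j$, because each equals one of the $\log H_{t-1}^k$.

With probability tending to one, every free particle therefore chooses the parent $j^*=\arg\min_jZ_j$. On the event $j^*\ne0$, which has probability $N/(N+1)$, we have $H_t^{j^*}/H_t^0\to0$ and hence $\omega_{t+1}^0\to1$ in probability. This proves the claim.

For fixed $t$, the sum (9) converges almost surely as $T\to\infty$. The limits form a stationary, non-degenerate Gaussian autoregression. Almost surely, for every $M$, some $t$ satisfies $|a_{t-1}|<1$ and $|a_t|>M$ in the limit, and hence for all large $T$. Combine this with (10) and the claim, and let $M\to\infty$. □

### C.3 Proof of Proposition 4.3

Part 1 was proved in Appendix B.4.

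For Part 2, draw the reference path from the target. Let $\hat{\mathbf z}_t^j$ be $\mathbf z_t^j$ minus the target mean at time $t$, with $\hat{\mathbf z}_0^j=0$. Up to constants not depending on $j$ or $k$,
$$
\log\mathbf m_t(\mathbf z_{t-1}^k,\mathbf z_t^j)=-(T-t+1)\mathbf 1^{\mathsf T}(\hat{\mathbf z}_t^j-\hat{\mathbf z}_{t-1}^k)-\tfrac12\|\hat{\mathbf z}_t^j-\hat{\mathbf z}_{t-1}^k\|^2
$$
and $\log\mathbf G_t(\mathbf z_t^j)=\mathbf 1^{\mathsf T}\hat{\mathbf z}_t^j$. Put
$$
\Delta=\max_{t\le3}\max_{j,k}\bigl|\|\hat{\mathbf z}_t^j-\hat{\mathbf z}_{t-1}^k\|^2-\|\hat{\mathbf z}_t^0-\hat{\mathbf z}_{t-1}^0\|^2\bigr|.
$$
Each difference has the form $2\mathbf g^{\mathsf T}\mathbf h+\|\mathbf h\|^2$, with independent $\mathbf g\sim\mathrm N(0,\mathrm I)$ and $\mathbf h\sim\mathrm N(0,\sigma^2\mathrm I)$, where $\sigma^2\le2\ell/D$. Its absolute value has exponential moment of order $\theta$ at most $2\,\mathbb E\exp\{(2\theta^2+\theta)\|\mathbf h\|^2\}$. For small $\theta=\theta(\ell)$, this is bounded uniformly in $D$. A union bound gives $\Delta=O_{\mathbb P}(n)$, uniformly in $D$.

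The variables $Z_j=\mathbf 1^{\mathsf T}(\mathbf z_1^j-\mathbf c_1)/\sqrt{\ell/2}$, $j\in[N]_0$, are IID standard normal. Put $\lambda=(T-1)\sqrt{\ell/2}$. Up to a common constant, the time-$1$ log-weight of particle $j$ is within $\Delta/2$ of $-\lambda Z_j$. Except with probability $1/N$, every parent $k$ chosen by a free particle therefore satisfies
$$
\lambda Z_k\le\lambda\min_jZ_j+\Delta+3n.
$$
In the backward log-weight at time $2$, the coefficient of $\mathbf 1^{\mathsf T}\hat{\mathbf z}_2^j$ is $-(T-1)+1+(T-2)=0$. Whatever the value of $K_3$, this log-weight is thus within $\Delta$ of $\lambda Z_{A_1^j}$, up to a common constant. The conditional probability that $K_2\ne0$ is at most
$$
\exp\{4n+3\Delta-\lambda(Z_0-\min_jZ_j)\}.
$$
Here $Z_0-\min_jZ_j=\sqrt{2n}\,(1+o_{\mathbb P}(1))$ and $\sqrt n=o(\lambda)$. The bound tends to zero in probability, uniformly in $D$. □
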